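# Minimax Specification Tests of Continuous Treatment Effect Models with Rough Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a violation of a parametric average or quantile dose-response model can be detected when the stabilized weights are not assumed smooth. We assume unconfoundedness, overlap, a bounded outcome, and a conditional mean residual that is Hölder continuous of order $\beta\le1$. The density of the treatment and confounder is known only up to relative error $N^{-a}$, where $a=0$ is allowed. For a confounder with $L$ values we obtain the exact worst-case detection rate. When $a=0$ and $\beta<1/2$ it is $N^{-L\beta/(2\beta+L-1)}$, so every additional stratum lowers the exponent. This is polynomially faster than the stabilized moment underlying the existing test can be estimated. For continuous confounders we obtain the exact rate when $a>0$ and its exponent when $a=0$. The exponent is $1/2$, as it is with known weights, exactly when $a+\beta/d\ge1/2$. Here $d$ counts the continuous variables, including the treatment.

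## 1 Introduction

The effect of a continuous treatment $T$ is often summarized by a parametric model for the mean or a quantile of the potential outcome. In observational studies such models are fitted by weighting. The usual choice is the stabilized weight $\pi_0=f_T/f_{T|X}$ of Robins, Hernán, and Brumback (2000), which removes the dependence between $T$ and the confounder $X$. Ai, Linton, Motegi, and Zhang (2021) estimated $\pi_0$ nonparametrically and obtained efficient estimators of the model parameters.

Huang, Linton, and Zhang (2022) developed a specification test for these models from cumulative sums of residuals weighted by an estimate of $\pi_0$. Under smoothness conditions, it detects local alternatives of order $N^{-1/2}$. Their statistic also has a smaller asymptotic variance than the one built from the true weights, as in the binary case of Hirano, Imbens, and Ridder (2003). Westling (2022) and Doss et al. (2024) gave doubly robust tests for a flat dose-response function. All these tests work in regimes where the nuisance functions are estimated well enough to have no effect on the rate.

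We ask what unknown weights cost a specification test outside such regimes, and whether the stabilized weights are then the right target. Suppose that the conditional mean residual is Hölder of order $\beta\le1$ in $d$ continuous variables, and put $\gamma=\beta/d$. Suppose also that the density of $(T,X)$ is bounded above and below and is within relative error $N^{-a}$ of a given pilot density. Let $L$ be the number of values of $X$, with $L=\infty$ if $X$ is continuous. We show that, in the worst case over pilots, the smallest detectable violation has order $N^{-\kappa_L}$, where

$$
\kappa_L=\min\Big\{\frac12,\ \inf_{1\le k<L}\kappa^{(k)}\Big\},\qquad
\kappa^{(k)}=\frac{(k+1)\gamma+(k^2-k+1)a}{2\gamma+k},
\tag{1.1}
$$

and $k$ runs over integers. The bounds match without logarithmic factors, except that for $L=\infty$ and $a=0$ we determine only the exponent.

Three conclusions follow. First, knowing the true weights improves the exponent exactly when $a+\gamma<1/2$. Second, the exponent can depend on the number of strata. With a binary treatment, a fixed number of strata affects only constants. Third, testing can be easier than estimating the stabilized moment, whose optimal exponent is $\kappa_\infty$ even for a binary confounder. The null hypothesis is unchanged when the numerator $f_T$ is replaced by another positive function of the dose, and a product over strata clears every denominator.

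Several ingredients come from earlier work. Clearing denominators by density weighting goes back at least to Powell, Stock, and Stoker (1989) and Fan and Li (1996). The overlap weights of Li, Morgan, and Zaslavsky (2018) are a related device for two groups. Our polynomial corrections are in the spirit of the higher-order influence functions of Robins et al. (2008), which Bonvini and Kennedy (2022) applied to dose-response estimation. Describing a nuisance function by the accuracy of a pilot follows Balakrishnan, Kennedy, and Wasserman (2023). Bonvini et al. (2024) combined that description with smoothness of a different kind from ours.

The closest rate results concern two groups. Gao and Han (2020) estimated a difference of two regression functions from closely matched pairs. Our exponent for $L=2$ and $a=0$ is the formal limit of theirs for an infinitely smooth difference; see also Kennedy et al. (2024). Aronow and Lopatto (2026) and Hou and Li (2026) used two spatial scales to find the minimax exponents for a residual variance and for a binary conditional treatment effect under rough designs. These rates involve neither a number of strata nor a pilot accuracy, and we know of no earlier version of (1.1).

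Our lower bound uses mixtures, as in Robins et al. (2009), and shares three devices with Aronow and Lopatto (2026). These are products of independent local density perturbations, signed corrections absorbed into a common prior on the density, and a reweighting that cancels the normalizing constant. The step particular to our problem is an exact cancellation across strata and scales, which gives rates up to constants.

Section 2 states the problem and Section 3 constructs the statistic. Section 4 gives the upper bound, the lower bounds, and special cases. Proofs are in the Appendix.

## 2 Basic framework

Let $T\in[0,1]$, let $Y^*(t)$ be the potential outcome, and put $Y=Y^*(T)$ and $Z=(T,X)$. We observe $N$ independent copies of $(Z,Y)$. The confounder is of one of two types.

- (Discrete) $X\in\{1,\dots,L\}$ with $2\le L<\infty$. We set $d=1$.
- (Continuous) $X\in[0,1]^{d-1}$ with $d\ge2$. We set $L=\infty$.

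Densities are taken with respect to the uniform probability measure. The density of $Z$ is $f$, with marginals $f_T$ and $f_X$.

The residual is $m(y;g)=y-g$ for the average model and $m(y;g)=\tau-\mathbb 1\{y<g\}$, with $\tau\in(0,1)$, for the quantile model. For a working model $g(t;\theta)$, define

$$
\mu_\theta(t,x)=\mathbb E[m\{Y^*(t);g(t;\theta)\}\mid X=x],\qquad
M(t;\theta)=\mathbb E\,\mu_\theta(t,X).
$$

The null hypothesis is

$$
H_0:\ \text{there is }\theta^*\in\Theta\text{ such that }M(t;\theta^*)=0\text{ for all }t\in[0,1].
$$

**Assumption 1** (Unconfoundedness). The law of $Y$ given $(T,X)=(t,x)$ is the law of $Y^*(t)$ given $X=x$.

**Assumption 2** (Working model). $\Theta$ is a compact Euclidean set. The function $g$ is continuous, and Lipschitz in $t$ uniformly in $\theta$. For some integer $q$, every difference $g(\cdot;\theta)-g(\cdot;\theta')$ changes sign at most $q$ times.

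**Assumption 3** (Outcome). $|Y^*(t)|\le C_0$. For some $\beta\in(0,1]$ and all $\theta$, $|\mu_\theta(z)-\mu_\theta(z')|\le C_0\|z-z'\|_\infty^\beta$. In the discrete case this is required only within strata.

**Assumption 4** (Design). For a known density $\tilde f$, which may depend on $N$, and some $a\ge0$,
$$C_0^{-1}\le f,\tilde f\le C_0,\qquad |f/\tilde f-1|\le C_0N^{-a}.$$

Assumption 2 covers polynomial models. In Assumption 4, the pilot may come from an assignment protocol or from separate data. For $a=0$ and $\tilde f\equiv1$, the assumption says only that $f$ is bounded above and below. No smoothness of $f$ or $\pi_0$ is imposed. Let $\mathcal P_N$ be the set of laws satisfying Assumptions 1, 3 and 4.

We measure misspecification by

$$
\Delta(P)=\inf_{\theta\in\Theta}\ \sup_I\Big|\int_I M(t;\theta)\,dt\Big|,
\tag{2.1}
$$

where $I$ ranges over intervals on which $M(\cdot;\theta)$ does not change sign. The minimax risk, over all tests $\mathcal T$ with values in $[0,1]$, is

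$$
R_N(\epsilon)=\inf_{\mathcal T}\Big\{\sup_{P\in\mathcal P_N:\,H_0}\mathbb E_P\mathcal T+\sup_{P\in\mathcal P_N:\,\Delta(P)\ge\epsilon}\mathbb E_P(1-\mathcal T)\Big\}.
$$

**Remark 1.** *The distance (2.1) has the scale of the usual local alternatives. Let $g$ be linear in $\theta$ with continuous regressors, and let $\mathbb EY^*(t)=g(t;\theta_0)+\epsilon\delta(t)$ for a continuous $\delta$ outside their span. Then $\Delta\asymp\epsilon$. Indeed, the supremum in (2.1) is homogeneous, lower semicontinuous, and positive on nonzero continuous functions. It is therefore comparable to the uniform norm on any finite-dimensional space of such functions.*

## 3 Test statistic

For a function $w$ bounded above and away from zero, put

$$
J(t;\theta)=\mathbb E\Big[\frac{w(T)}{f_{T|X}(T|X)}\,m\{Y;g(T;\theta)\}\mathbb 1(T\le t)\Big]=\int_0^t w(u)M(u;\theta)\,du.
\tag{3.1}
$$

Then $\inf_\theta\sup_t|J|$ is zero under $H_0$ and is always at least $\frac12(\inf w)\Delta(P)$. The stabilized weights correspond to $w=f_T$. For discrete $X$, the choice $w(t)=\prod_l f_{T|X}(t|l)$ turns the weight into a polynomial of degree $L-1$ in the unknown densities. We use a binned form of this choice.

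Let $\nu$ be the measure with density $\tilde f_T\tilde f_X$, and put

$$
\tilde\pi=\frac{\tilde f_T\tilde f_X}{\tilde f},\qquad s=\frac f{\tilde f},\qquad v=\frac{f_Tf_X}{\tilde f_T\tilde f_X}.
$$

Given an exponent $\kappa$ and a number of levels $K$, define

$$
b_j=(\kappa-ja)/\gamma-1,\qquad j\ge0.
\tag{3.2}
$$

Let $h_j$ be the largest integer power of $2$ not exceeding $N^{-(1+b_j^+)/d}$, where $b^+=\max(b,0)$. Thus $h_1\le\dots\le h_K$. A *level-$j$ cell* is a dyadic cube of side $h_j$ in the continuous case. In the discrete case it is a dyadic dose interval of length $h_j$ within one stratum. Write $Q_j(z)$ for the level-$j$ cell containing $z$. For a function such as $s$, write $s_j(z)$ for its $\nu$-average over $Q_j(z)$.

The statistic has two versions.

- (Stabilized; either type of $X$, $a>0$) Take $\kappa=\kappa_\infty$, $K=\lceil1/(2a)\rceil$, $\omega=v$, and $w=f_T$.
- (Product; discrete $X$, $a\ge0$) Take $\kappa=\kappa_L$, $K=L-1$, $\omega(t)=\prod_{l=1}^Ls_K(t,l)$, and $w=\tilde f_T\,\omega$.

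In both versions,

$$
G_j=\frac{\omega_j}{s_js_{j+1}}\quad(1\le j<K),\qquad G_K=\frac{\omega_K}{s_K}
$$

are rational functions of cell averages of $s$ and $v$. The function $G_j$ involves only levels $j$ and higher. Let $\Gamma_j$ be the Taylor polynomial of $G_j$ of total degree $j$, taken at the point where all these averages equal one. In the product version $\Gamma_K=G_K=\prod_{l\ne x}s_K(t,l)$.

Put $n=N/(6K+2)$. Take disjoint subsamples $I_0,\dots,I_K$ of observations and $I_1',\dots,I_K'$ of pairs of observations, with independent Poisson($n$) sizes. From each pair form one point, consisting of the dose of its first member and the confounder of its second. The expected number of observations used is $N/2$. On the exponentially unlikely event that more than $N$ are needed, set the statistic to zero.

For each $c\le K$, the quantities

$$
\frac{\sum_{i\in I_c}\tilde\pi(Z_i)\mathbb 1\{Z_i\in Q_j(z)\}}{n\,\nu\{Q_j(z)\}}
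\qquad\text{and}\qquad
\frac{\#\{\text{points of }I_c'\text{ in }Q_j(z)\}}{n\,\nu\{Q_j(z)\}}
$$

are unbiased for $s_j(z)$ and $v_j(z)$. In every monomial of $\Gamma_j$, replace the $c$-th factor by its estimate from $I_c$ or $I_c'$. This gives an unbiased estimator $\widehat\Gamma_j$. For a function $\varphi$ of an observation, with $\varphi_i=\varphi(Z_i,Y_i)$, define

$$
\widehat\Phi(\varphi)=\frac1n\sum_{i\in I_0}\tilde\pi(Z_i)\Bigg[\widehat\Gamma_K(Z_i)\varphi_i+\sum_{j=1}^{K-1}\widehat\Gamma_j(Z_i)\sum_{i'\in I_K}\frac{\tilde\pi(Z_{i'})\mathbb 1\{Z_{i'}\in Q_{j+1}(Z_i)\}}{n\,\nu\{Q_{j+1}(Z_i)\}}(\varphi_i-\varphi_{i'})\Bigg].
\tag{3.3}
$$

The first term balances the coarsest cells. Each further term corrects for imbalance at a finer level, using differences of nearby residuals.

Let $\varphi_{t,\theta}=m\{Y;g(T;\theta)\}\mathbb 1(T\le t)$. In the stabilized version, put $\widehat J(t;\theta)=\widehat\Phi(\varphi_{t,\theta})$. In the product version, put

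$$
\widehat J(t;\theta)=\sum_{l=1}^L\frac{\hat p_l}{\tilde p_l}\,\widehat\Phi\{\varphi_{t,\theta}\mathbb 1(X=l)\},
$$

where $\hat p_l$ is the sample frequency of stratum $l$ and $\tilde p_l$ is its pilot probability. We reject $H_0$ when

$$
\widehat{KS}_N=\inf_{\theta\in\Theta}\sup_{t\in[0,1]}|\widehat J(t;\theta)|>c_N.
\tag{3.4}
$$

**Remark 2.** *For $a=0$ and $\tilde f\equiv1$, the product version is simple. All bandwidths coincide, so the corrections in (3.3) have mean zero and can be dropped. The weight of an observation is proportional to its stratum frequency times the product of the counts of the other strata in its dose bin. Only bins in which every stratum is represented contribute.*

## 4 Large sample properties

### 4.1 Size and power

**Theorem 1.** *Suppose that Assumptions 1–4 hold. For either version, with its exponent $\kappa$ and numerator $w$:*

*(i) $\sup_{t,\theta}|\widehat J(t;\theta)-J(t;\theta)|=O_P(N^{-\kappa})$ uniformly over $\mathcal P_N$.*

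*(ii) If $N^\kappa c_N\to\infty$ and $c_N/\epsilon_N\to0$, then the size of (3.4) tends to zero, and its power tends to one uniformly over $\Delta(P)\ge\epsilon_N$.*

*Hence $R_N(\epsilon_N)\to0$ whenever $N^{\kappa_L}\epsilon_N\to\infty$, provided that $X$ is discrete or $a>0$. In the remaining case:*

*(iii) If $X$ is continuous and $a=0$, then $R_N(\epsilon_N)\to0$ whenever $\epsilon_N/\{N^{-1/2}+(\log N/N)^\gamma\}\to\infty$.*

The proof is in Section A. For comparison, suppose that $\pi_0$ is known. The sample analogue of (3.1) with $w=f_T$ then has uniform error $O_P(N^{-1/2})$ by (A.3) below, whatever the value of $\beta$.

### 4.2 Lower bounds

The next theorem shows that no test improves on these exponents.

**Theorem 2.** *Suppose that Assumption 2 holds, that $\tilde f\equiv1$, and that $C_0$ exceeds a constant depending only on $g$.*

*(i) If $X$ is discrete or $a>0$, then $R_N(\epsilon_N)\to1$ whenever $N^{\kappa_L}\epsilon_N\to0$.*

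*(ii) If $X$ is continuous and $a=0$, then $R_N(N^{-\kappa'})\to1$ for every $\kappa'>\kappa_\infty=\min(1/2,\gamma)$.*

We now turn to the stabilized moment itself. Fix $\theta_0\in\Theta$ and put

$$
\Psi(P)=\mathbb E\big[\pi_0(T,X)\,m\{Y;g(T;\theta_0)\}\big].
$$

This is the moment of Huang, Linton, and Zhang (2022) with the indicator weight function, evaluated at $t=1$.

**Theorem 3.** *Suppose that the conditions of Theorem 2 hold and that $X$ is discrete, with any $L\ge2$.*

*(i) If $a>0$, the stabilized $\widehat J(1;\theta_0)$ estimates $\Psi$ with error $O_P(N^{-\kappa_\infty})$ uniformly over $\mathcal P_N$. No estimator has error $o_P(N^{-\kappa_\infty})$ uniformly over $\mathcal P_N$.*

*(ii) If $a=0$ and $\kappa'>\min(1/2,\beta)$, no estimator has error $O_P(N^{-\kappa'})$ uniformly over $\mathcal P_N$.*

Both theorems are proved in Section C, from a construction given in Section B. They concern the worst case over a class that allows rough weights, so they do not conflict with the efficiency result of Huang, Linton, and Zhang (2022).

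### 4.3 Special cases

The inequality $\kappa^{(k)}\ge1/2$ is equivalent to $k\gamma+(k^2-k+1)a\ge k/2$, which is most restrictive at $k=1$. For $a=0$ and $\gamma<1/2$, the sequence $\kappa^{(k)}$ decreases strictly to $\gamma$. These two facts give the following corollaries.

**Corollary 4.** *Under the conditions of Theorem 2, the detection exponent is $1/2$ if and only if $a+\beta/d\ge1/2$.*

**Corollary 5.** *Under the conditions of Theorem 2, let $X$ have $L$ values, $a=0$, and $\beta<1/2$. The detection rate is $N^{-L\beta/(2\beta+L-1)}$. Its exponent is strictly decreasing in $L$. It is strictly larger than $\beta$, which bounds the exponent for estimating $\Psi$.*

The boundary in Corollary 4 is weaker than the usual product condition for doubly robust inference. With the standard regression rate, that condition reads $a+\beta/(2\beta+d)>1/2$. As an example, take a Lipschitz outcome regression and three continuous confounders, so that $\gamma=1/4$. Detection at rate $N^{-1/2}$ is possible exactly when $a\ge1/4$, while the product condition asks for $a>1/3$.

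**Table 1.** The exponent $\kappa_L$ for $\gamma=1/4$.

| $a$ | $L=2$ | $L=3$ | $L=4$ | $L=\infty$ |
|---|---|---|---|---|
| 0 | 0.333 | 0.300 | 0.286 | 0.250 |
| 0.01 | 0.340 | 0.312 | 0.306 | 0.306 |
| 0.05 | 0.367 | 0.360 | 0.360 | 0.360 |
| 0.10 | 0.400 | 0.400 | 0.400 | 0.400 |
| 0.25 | 0.500 | 0.500 | 0.500 | 0.500 |

Table 1 shows that the number of strata matters when the pilot is poor and ceases to matter as it improves.

**Remark 3.** *For discrete $X$ the restriction $\beta\le1$ loses nothing, because $\beta\ge1/2$ already gives the rate $N^{-1/2}$. For continuous $X$ we leave $\beta>1$ open. The test uses $\beta$ and $a$, and its critical value is conservative. We do not address adaptation, calibration to an exact level, or finite-sample performance.*

## Appendix

Constants, including those implicit in $\lesssim$, do not depend on $N$, $P$, $\tilde f$, $t$ or $\theta$. Put $\rho=N^{-a}$.

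### A Proof of Theorem 1

**Step 1: exponents.** From (1.1) and (3.2),

$$
1-2\kappa-\{(k-1)b_{k-1}+b_k\}=(2\gamma+k)(\kappa^{(k)}-\kappa)/\gamma.
\tag{A.1}
$$

We claim that $(k-1)b_{k-1}^++b_k^+\le1-2\kappa$ for $1\le k\le K$. Recall that $b_j$ is nonincreasing in $j$. If $b_k\ge0$, the claim is (A.1). If $k\ge2$ and $b_k<0\le b_{k-1}$, the left side is at most $(k-2)b_{k-2}+b_{k-1}$, and (A.1) applies at $k-1$. Otherwise the left side is zero.

With $\lambda_j=Nh_j^d\le1$, we therefore have

$$
\rho^kh_k^\beta\le N^{-\kappa},\qquad N\lambda_{k-1}^{k-1}\lambda_k\gtrsim N^{2\kappa}\qquad(1\le k\le K).
\tag{A.2}
$$

**Step 2: bias.** We may draw the subsamples from an infinite i.i.d. sequence, since this changes the statistic with exponentially small probability. Let $\mathcal F$ consist of the functions $\varphi_{t,\theta}$ and, in the discrete case, their restrictions to single strata. Fix $\varphi\in\mathcal F$, and put $\mu=\mathbb E(\varphi\mid Z=\cdot)$ and $\bar\mu_j=(s\mu)_j/s_j$.

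The oscillation of $\mu$ is $O(h_j^\beta)$ on each level-$j$ cell not cut by $\{T=t\}$. The cells that are cut have total measure $O(h_j)$. Hence $\int|\mu-\bar\mu_j|\,d\nu\lesssim h_j^\beta$.

For $j<K$, the estimator $\widehat\Gamma_j$ is independent of $I_0$ and $I_K$. Thus

$$
\mathbb E\widehat\Phi(\varphi)=\int s\,\Gamma_K\,\mu\,d\nu+\sum_{j<K}\int s\,\Gamma_j\,s_{j+1}(\mu-\bar\mu_{j+1})\,d\nu.
$$

If every $\Gamma_j$ is replaced by $G_j$, the right side becomes

$$
\int\omega\bar\mu_K\,d\nu+\sum_{j<K}\int\omega(\bar\mu_j-\bar\mu_{j+1})\,d\nu=\int\omega\bar\mu_1\,d\nu.
$$

All cell averages of $s$ and $v$ are $1+O(\rho)$ and lie in a fixed compact subset of $(0,\infty)$. So $|\Gamma_j-G_j|\lesssim\rho^{j+1}$, and the replacement costs $O(\rho^{j+1}h_{j+1}^\beta)$ for $j<K$. For $j=K$ it costs nothing in the product version, and $O(\rho^{K+1})=O(N^{-1/2})$ in the stabilized version. Finally, since $\int s(\mu-\bar\mu_1)\,d\nu=0$,

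$$
\Big|\int\omega(\mu-\bar\mu_1)\,d\nu\Big|=\Big|\int(\omega-s)(\mu-\bar\mu_1)\,d\nu\Big|\lesssim\rho h_1^\beta.
$$

By (A.2), $|\mathbb E\widehat\Phi(\varphi)-\int\omega\mu\,d\nu|\lesssim N^{-\kappa}$.

**Step 3: fluctuations.** The subgraphs of the functions $g(\cdot;\theta)$ cannot shatter $q+2$ points. If they did, the points would have distinct doses, and the two alternating subsets would produce a difference with $q+1$ sign changes. So $\mathcal F$ is bounded and has polynomial $L_2$ covering numbers, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Write $\widehat\Phi(\varphi)=\sum_iW_i\varphi_i$. A *block* is a level-$K$ cell in the continuous case. In the discrete case it is the union of the $L$ level-$K$ cells over one dose interval. Contributions of different blocks are independent, because the subsamples are Poisson processes. Let $\Omega_B=\sum_{i:Z_i\in B}|W_i|$. By Cauchy–Schwarz,

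$$
\sum_B\Big\{\sum_{Z_i\in B}W_i(\varphi_i-\varphi_i')\Big\}^2\le\sum_B\Omega_B\sum_{Z_i\in B}|W_i|(\varphi_i-\varphi_i')^2.
$$

The right side is a squared $L_2$ distance for a measure of total mass $\sum_B\Omega_B^2$. Symmetrization over blocks and the entropy bound for sub-Gaussian processes (ibid., Lemma 2.3.6 and Corollary 2.2.8) give

$$
\mathbb E\sup_{\varphi\in\mathcal F}|\widehat\Phi(\varphi)-\mathbb E\widehat\Phi(\varphi)|\lesssim\Big(\sum_B\mathbb E\Omega_B^2\Big)^{1/2}.
\tag{A.3}
$$

This argument applies to any weighted sum with independent blocks.

Up to a constant, $\Omega_B$ is bounded by a sum of boundedly many terms

$$
N^{-1}\sum_{i\in I_0:\,Z_i\in B}\ \prod_c n_c(Z_i)/\lambda_{j_c}.
$$

For fixed $z$, the $n_c(z)$ are independent Poisson counts with means $O(\lambda_{j_c})$, and they are independent of $I_0$. Thus $\mathbb E\{n_c(z)/\lambda_{j_c}\}^2\lesssim1/\lambda_{j_c}$. The number of points of $I_0$ in $B$ has second moment $O\{N\nu(B)\}$, because $N\nu(B)\lesssim1$. By Cauchy–Schwarz, the displayed term has second moment $O\{\nu(B)/(N\prod_c\lambda_{j_c})\}$.

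For the $j$-th correction in (3.3), $\prod_c\lambda_{j_c}\ge\lambda_j^j\lambda_{j+1}$. For the leading term, $\prod_c\lambda_{j_c}\ge\lambda_K^K\ge\lambda_{K-1}^{K-1}\lambda_K$. By (A.2), the right side of (A.3) is $O(N^{-\kappa})$.

**Step 4: parts (i) and (ii).** In the stabilized version, $\int\omega\mu\,d\nu=J(t;\theta)$ for $\varphi=\varphi_{t,\theta}$. In the product version, the corresponding integrals for the single strata sum to $J(t;\theta)$ after multiplication by $\mathbb P(X=l)/\tilde p_l$. Moreover $\hat p_l-\mathbb P(X=l)=O_P(N^{-1/2})$. This proves (i). Part (ii) follows from (i) and the observation after (3.1).

**Step 5: part (iii).** Use cubes $Q=I\times Q'$ of side $h$, where $h^d$ is comparable to a large multiple of $\log N/N$. Give each of the $n_Q$ observations in $Q$ the weight $W_i=h\widehat P_X(Q')/n_Q$, where $\widehat P_X$ is the empirical law of $X$. By Chernoff's inequality, with probability tending to one, $n_Q\asymp Nh^d$ for all $Q$, and then $W_i\lesssim1/N$.

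Conditionally on such a design, (A.3) with one observation per block bounds the fluctuation of $\sum_iW_i\varphi_{t,\theta}(Z_i,Y_i)$ by $O(N^{-1/2})$. The weights and the measure $du\otimes\widehat P_X$ give each cube the same mass. The conditional mean is therefore within $O(h^\beta)$ of $\int_0^t\int\mu_\theta(u,x)\,d\widehat P_X(x)\,du$.

This last quantity is the conditional expectation, given the $X_i$, of an average of $\varphi_{t,\theta}$ over units assigned fresh uniform doses. By Jensen's inequality and (A.3), it is uniformly within $O_P(N^{-1/2})$ of (3.1) with $w=1$. We conclude as in (ii). $\square$

### B Two priors that cannot be distinguished

Call $k$ *admissible* if $\kappa^{(k)}<1/2$ and either $k=1$ or $\kappa^{(k)}<\kappa^{(k-1)}$. In this section $k$ is admissible and $\kappa=\kappa^{(k)}$. Then

$$
(k-1)b_{k-1}+b_k=1-2\kappa,\qquad b_k>0.
\tag{B.1}
$$

The equality is (A.1), and it gives $b_k>0$ when $k=1$. For $k\ge2$, (A.1) at $k-1$ gives $1-2\kappa>(k-2)b_{k-2}+b_{k-1}\ge(k-1)b_{k-1}$.

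Consider the following *labelled experiment*. For each label $l\in\{1,\dots,\Lambda\}$ we observe $N$ independent points $\xi\in[0,1]^d$ with density $f_l$. Each point carries a sign $V\in\{-1,1\}$ with conditional mean $\mu_l(\xi)$.

**Proposition B.1.** *Fix $\Lambda\ge k+1$, $c_0>0$, and a Lipschitz function $\delta:[0,1]^d\to[-1,1]$ vanishing on the boundary. There are $\eta_0,C>0$ with the following property. For each $\eta\in(0,\eta_0]$, with $\epsilon=\eta N^{-\kappa}$ and $N$ large, there are priors indexed by $\iota\in\{0,1\}$ under which:*

*(a) $|f_l-1|\le\rho/2$;*

*(b) each $\mu_l$ vanishes on the boundary, is bounded by $1/4$, and has $\beta$-Hölder constant at most $c_0$;*

*(c) $\Lambda^{-1}\sum_l\mu_l=\iota\epsilon\delta$.*

*The two mixture laws of the data have total variation distance at most $C\eta+o(1)$.*

An adversary who saw the design could place the violation in labels that are locally unobserved. The next lemma imitates such an adversary by correlating a regression coefficient with the unknown density. Dependence on $j$ design points costs a factor $\varrho^j$.

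For a finite configuration $D=(z_1,z_2,\dots)$ and a function $u$, write $[u](D)=\prod_i\{1+u(z_i)\}$. Let $U^0$ be uniform on $[-1,1]$.

**Lemma B.2.** *Fix integers $j,n_0\ge1$ and $C_1>0$. There is $\zeta_0>0$, depending only on these, such that the following holds. Let $0<\varrho\le1/2$, and let*

$$
S(D)=\sum_e\vartheta_e\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\ \prod_{c=1}^j\varphi_{e,c}(z_{i_c})
\tag{B.2}
$$

*be a finite sum with $\sum_e|\vartheta_e|\le C_1$ and measurable $|\varphi_{e,c}|\le1$. Then there is a countably supported law $\Pi$ for a function $u$ with $|u|\le\varrho$. For each $|\zeta|\le\zeta_0$ there is also a conditional law for $U\in[-1,1]$ given $u$, such that*

$$
\frac{\mathbb E\{\mathsf p(U)\,[u](D)\}}{\mathbb E\,[u](D)}=\mathbb E\,\mathsf p\{U^0+\zeta\varrho^jS(D)\}
\tag{B.3}
$$

*for every $D$ with at most $n_0$ points and every polynomial $\mathsf p$ of degree at most $n_0$. The law $\Pi$ does not depend on $\zeta$.*

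*Proof.* Given $|u|\le\varrho$, an index $e$, and $x\in\mathbb R^{j+1}$, put

$$
u_x=x_0u+\varrho(1+u)\sum_{c=1}^jx_c\varphi_{e,c}.
$$

Then $[u_x](D)$ is a polynomial in $x$ of degree at most $n_0$. At $x_0=1$ we have $1+u_x=(1+u)(1+\varrho\sum_cx_c\varphi_{e,c})$. Hence

$$
\partial_{x_1}\cdots\partial_{x_j}[u_x](D)\Big|_{x=(1,0,\dots,0)}=\varrho^j\,[u](D)\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\ \prod_c\varphi_{e,c}(z_{i_c}).
$$

By Lagrange interpolation, this derivative is a fixed linear combination of the values of $[u_x](D)$ on a fixed finite grid in $[0,1/(2j+1)]^{j+1}$. On that grid $|u_x|\le\varrho$.

Summing over $e$ gives a signed kernel $\mathsf T$ on $\{|u|\le\varrho\}$, with finitely supported rows, such that

$$
\varrho^jS(D)\,[u](D)=\sum_{u'}\mathsf T(u,u')\,[u'](D),\qquad\sum_{u'}|\mathsf T(u,u')|\le C_2.
$$

Here $C_2$ depends only on $j$, $n_0$ and $C_1$. Let $|\mathsf T|$ be the entrywise absolute value, let $\Pi_0$ be the point mass at $u=0$, and take

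$$
\Pi\ \propto\ \sum_{i\ge0}(2C_2)^{-i}\,\Pi_0|\mathsf T|^i.
$$

The series has finite mass, and $\Pi|\mathsf T|\le2C_2\Pi$. So the density $\Xi_r=d(\Pi\mathsf T^r)/d\Pi$ exists and satisfies

$$
|\Xi_r|\le(2C_2)^r,\qquad\mathbb E\{\Xi_r(u)\,[u](D)\}=\{\varrho^jS(D)\}^r\,\mathbb E\,[u](D).
$$

For $1\le r\le n_0$, choose a polynomial $\mathsf q_r$ such that $\mathbb E\{\mathsf p(U^0)\mathsf q_r(U^0)\}=\mathbb E\,\mathsf p^{(r)}(U^0)/r!$ whenever $\deg\mathsf p\le n_0$. In particular $\mathbb E\,\mathsf q_r(U^0)=0$. Given $u$, let $U$ have density

$$
\tfrac12\Big\{1+\sum_{r=1}^{n_0}\zeta^r\,\Xi_r(u)\,\mathsf q_r\Big\}\quad\text{on }[-1,1].
$$

This is nonnegative if $\zeta_0$ is small. Taylor's formula for $\mathsf p$ now gives (B.3). $\square$

*Proof of Proposition B.1.*

**Step 1: a shift that vanishes at most design points.** Put $h=N^{-(1+b_{k-1})/d}$ and $\bar h=N^{-(1+b_k)/d}$. Then $h\le\bar h\to0$, $h^\beta=N^{(k-1)a-\kappa}$, and $\bar h^\beta=N^{ka-\kappa}$. Let

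$$
\psi(\xi)=\prod_{c=1}^d(1-|\xi^{(c)}|)^+,\qquad\phi=\psi\Big/\Big\{\sum_{y\in\mathbb Z^d}\psi(\cdot-y)^k\Big\}^{1/k}.
$$

Both functions are Lipschitz. For $y\in\mathbb Z^d$, set $\phi_y(\xi)=\phi(\xi/h-y)$ and $\psi_y(\xi)=\psi(\xi/\bar h-y)$. Then $\sum_y\phi_y^k=\sum_y\psi_y=1$. Let $\mathcal W_y$ be the cube with centre $\bar hy$ and half-side $3\bar h$.

Write the design as $D=(z_i)$, with $z_i=(\xi_i,l_i)$. A set $B$ of at most $k$ indices misses some label, because $\Lambda>k$. Let $\chi_B$ be the function on labels that vanishes on the labels occurring in $B$, is constant on the others, and has average one. For $|A|\le k$, put

$$
\chi^*_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\chi_B.
$$

Then $\chi_\emptyset^*\equiv1$, and $\chi_A^*$ has average zero for $A\ne\emptyset$. Since $\chi_B(l_i)=0$ for $i\in B$,

$$
\chi^*_{A\cup\{i\}}(l_i)=-\chi^*_A(l_i)\qquad(i\notin A,\ |A|<k).
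\tag{B.4}
$$

Let $\phi_y(A)=\prod_{i\in A}\phi_y(\xi_i)$, $\mathcal G(A)=\sum_y\phi_y(A)$, and $\xi_A=\{\xi_i:i\in A\}$. Define

$$
S(\xi,l;D)=\sum_y\sum_{j=0}^{k-1}\phi_y(\xi)^{k-j}\sum_{|A|=j}\phi_y(A)\chi_A^*(l)+\sum_y\psi_y(\xi)\sum_{|A|=k,\ \xi_A\subset\mathcal W_y}\mathcal G(A)\chi_A^*(l).
$$

Evaluate this at a design point $z_i$. In the first sum, (B.4) cancels each $A\not\ni i$ with $|A|\le k-2$ against $A\cup\{i\}$. What remains of the first sum is

$$
\sum_{|A|=k-1,\ i\notin A}\mathcal G(A\cup\{i\})\chi_A^*(l_i).
$$

If $\mathcal G(A\cup\{i\})\psi_y(\xi_i)\ne0$, then $\xi_{A\cup\{i\}}\subset\mathcal W_y$. By (B.4) and $\sum_y\psi_y=1$, the sets containing $i$ in the second sum cancel this remainder. Hence

$$
S(z_i;D)=\sum_y\psi_y(\xi_i)\sum_{|A|=k,\ i\notin A,\ \xi_A\subset\mathcal W_y}\mathcal G(A)\chi_A^*(l_i).
$$

This vanishes unless there are $k$ other points within $2h$ of one another and within $4\bar h$ of $\xi_i$. Let $\mathcal N(D)$ be the number of $i$ with $S(z_i;D)\ne0$. For any densities bounded by $2$, (B.1) gives

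$$
\mathbb E\,\mathcal N(D)\lesssim N^{k+1}\bar h^dh^{d(k-1)}=N^{1-b_k-(k-1)b_{k-1}}=N^{2\kappa}.
\tag{B.5}
$$

**Step 2: local components.** Let $\alpha=(y,j,l')$, with $1\le j\le k$ and $l'$ a label. For $j<k$, let the *window* of $\alpha$ be the support of $\phi_y$, and put

$$
e_\alpha(\xi,l)=\phi_y(\xi)^{k-j}\{\mathbb 1(l=l')-1/\Lambda\},\qquad S_\alpha(D)=\sum_{|A|=j}\phi_y(A)\chi^*_A(l').
$$

For $j=k$, let the window be $\mathcal W_y$, and put

$$
e_\alpha(\xi,l)=\psi_y(\xi)\{\mathbb 1(l=l')-1/\Lambda\},\qquad S_\alpha(D)=\sum_{|A|=k,\ \xi_A\subset\mathcal W_y}\mathcal G(A)\chi^*_A(l').
$$

Keep the finitely many $\alpha$ whose windows meet $[0,1]^d$. Every point lies in boundedly many windows. Since $\chi^*_A$ has average zero for $A\neq\emptyset$,

$$
S(\cdot\,;D)=1+\sum_\alpha e_\alpha\,S_\alpha(D).
\tag{B.6}
$$

Each $S_\alpha$ depends only on the points in its window. We check that it has the form (B.2) with $C_1$ independent of $N$. The factor $\chi_A^*(l')$ is a fixed symmetric function of the labels in $A$, so it is a bounded combination of products of label indicators. This settles $j<k$.

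For $j=k$, draw $(\varsigma_{1,y},\dots,\varsigma_{k,y})$ uniformly from the sign vectors with product one, independently over $y$. Then $\mathbb E\prod_c\varsigma_{c,y_c}=\mathbb 1(y_1=\dots=y_k)$, so

$$
\mathcal G(\{i_1,\dots,i_k\})=\mathbb E\prod_{c=1}^k\Big\{\sum_y\varsigma_{c,y}\phi_y(\xi_{i_c})\Big\}.
$$

Each factor is bounded by $2^d$, and the expectation is a finite average. This gives (B.2).

**Step 3: the priors.** For small constants $c_1,c_2>0$, put

$$
\varrho=c_2\rho,\qquad\sigma_\alpha=c_1N^{ja-\kappa},\qquad\zeta_\alpha=\iota\eta/(c_1c_2^j).
$$

Then $\sigma_\alpha\zeta_\alpha\varrho^j=\iota\epsilon$. Fix an integer $n_0>1/b_k$. Apply Lemma B.2 to each $S_\alpha$ on its window, with $\eta_0$ small enough that $|\zeta_\alpha|\le\zeta_0$. Draw the pairs $(u_\alpha,U_\alpha)$ independently, and extend $u_\alpha$ by zero outside its window. Set

$$
f^\circ=\prod_\alpha(1+u_\alpha),\qquad f_l=\frac{f^\circ(\cdot,l)}{\int f^\circ(\xi,l)\,d\xi},\qquad
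\mu_l=\delta\cdot\Big\{\iota\epsilon+\sum_\alpha\sigma_\alpha U_\alpha e_\alpha(\cdot,l)\Big\}.
$$

The prior is this product law, reweighted by $\prod_l\{\int f^\circ(\xi,l)\,d\xi\}^N$ and normalized.

Bounded overlap gives (a) if $c_2$ is small. For $j<k$, we have $\sigma_\alpha\le c_1h^\beta$, and $e_\alpha$ has Lipschitz constant $O(1/h)$. For $j=k$, the same holds with $\bar h$. Each $\sigma_\alpha e_\alpha$ thus has Hölder constant $O(c_1)$ and uniform norm $o(1)$. This gives (b) for small $c_1$ and large $N$. Property (c) holds because $\sum_le_\alpha(\cdot,l)=0$.

**Step 4: comparison.** The law of $(u_\alpha)$ is the same under both priors, and hence so is the law of $D$. Call $D$ *good* if no window contains more than $n_0$ points. By (a), the probability that $D$ is not good is $O\{N(N\bar h^d)^{n_0}\}=O(N^{1-n_0b_k})=o(1)$.

The reweighting cancels the normalizing constants in the likelihood of $D$. Given $D$, the pairs $(u_\alpha,U_\alpha)$ are therefore independent, each with its original law tilted by $[u_\alpha](D)$. For good $D$, the likelihood of the signs is

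$$
\prod_i\frac{1+V_i\,\mu_{l_i}(\xi_i)}2,
$$

a polynomial of degree at most $n_0$ in each $U_\alpha$. By (B.3), its conditional expectation is unchanged if each $U_\alpha$ is replaced by $U^0_\alpha+\zeta_\alpha\varrho^jS_\alpha(D)$, with independent uniform $U^0_\alpha$.

By (B.6), the law of the signs given a good $D$ is thus a mixture of product laws with means

$$
\delta(\xi_i)\sum_\alpha\sigma_\alpha U^0_\alpha e_\alpha(z_i)+\iota\epsilon\,\delta(\xi_i)S(z_i;D).
$$

The mixing law does not depend on $\iota$. On good designs $S$ is bounded, so all these means lie in $[-1/2,1/2]$ for large $N$. For fixed $(U^0_\alpha)$, the Kullback–Leibler divergence between the two product laws is $O\{\epsilon^2\mathcal N(D)\}$. Pinsker's inequality, convexity and (B.5) bound the total variation distance by $C\epsilon N^\kappa+o(1)=C\eta+o(1)$. $\square$

### C Proofs of Theorems 2 and 3

**Outcomes.** Fix $\theta_0\in\Theta$. In the average model set $\tau=1/2$, and in both models put $c_*=\min(\tau,1-\tau)$. Let $F_\pm$ spread mass $\tau\mp c_*$ uniformly on $[-1,0]$ and the rest uniformly on $[0,1]$. The functions $\bar m_\pm(u)=\int m(e;u)\,dF_\pm(e)$ are nonincreasing and $1$-Lipschitz, with $\bar m_\pm(0)=\pm c_*$.

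Take a function $\mu(t,x)$ whose absolute value and Hölder constant are at most one. Given $X=x$, let $Y^*(t)-g(t;\theta_0)$ have law $\frac{1+\mu}2F_++\frac{1-\mu}2F_-$, generated from a uniform variable independent of $(T,X)$. Assumption 1 holds, and $Y$ can be simulated from $T$ and a sign with mean $\mu(T,X)$. Writing $u_\theta(t)=g(t;\theta)-g(t;\theta_0)$, we have

$$
\mu_\theta=\tfrac{1+\mu}2\,\bar m_+(u_\theta)+\tfrac{1-\mu}2\,\bar m_-(u_\theta).
$$

So Assumption 3 holds once $C_0$ exceeds a constant depending only on $g$. Moreover $M(t;\theta_0)=c_*\mathbb E\mu(t,X)$.

**Separation.** Let $\delta_0(t)=\sin\{2\pi(q+1)t\}$. Suppose that, on a fixed interval, $M(\cdot;\theta_0)$ is $c\epsilon$ times a copy of $\delta_0$ rescaled to that interval, with $c$ bounded away from zero. We claim that $\Delta\gtrsim\epsilon$.

By Assumption 2, for each $\theta$ there is one of the $q+1$ periods on which $u_\theta$ does not change sign. If $u_\theta\le0$ there, then $M(\cdot;\theta)\ge M(\cdot;\theta_0)\ge0$ on the positive half of that period. If $u_\theta\ge0$, the reverse inequalities hold on the negative half. Either case proves the claim.

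**Choice of $k$.** Suppose that $\kappa_L<1/2$. If $L<\infty$ or $a>0$, the infimum in (1.1) is attained, and we take the smallest minimizer, which is admissible. If $L=\infty$ and $a=0$, every $k$ is admissible, and we take one with $\kappa^{(k)}<\kappa'$.

*Proof of Theorem 2.* If $\kappa_L=1/2$, take $f\equiv1$ and compare $\mu=0$ with $\mu=\eta N^{-1/2}\delta_0(t)$. The total variation distance is $O(\eta)$, and the result follows on letting $\eta\downarrow0$. From now on assume that $\kappa_L<1/2$.

*Discrete $X$.* Apply Proposition B.1 with $\Lambda=L$, $c_0=1$ and $\delta=\delta_0$. Let $X$ be uniform, and put $f_{T|X}(t|l)=f_l(t)$ and $\mu(t,l)=\mu_l(t)$. Then $M(\cdot;\theta_0)=\iota c_*\epsilon\delta_0$. An i.i.d. sample of size $N$ can be simulated from the labelled experiment, by drawing labels uniformly and taking an unused observation of each drawn label.

*Continuous $X$.* Apply Proposition B.1 with $\Lambda=k+1$, $c_0=1/(2\Lambda)$, and

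$$
\delta(\xi)=\delta_0(\xi^{(1)})\,\delta_1(\xi'),\qquad\xi'=(\xi^{(2)},\dots,\xi^{(d)}),\qquad\delta_1(\xi')=\prod_{c=2}^d\sin(\pi\xi^{(c)}).
$$

Divide the ranges of $T$ and of the first confounder into $\Lambda$ equal parts. For $i,i'\in\{0,\dots,\Lambda-1\}$, give tile $(i,i')$ local coordinates $\xi$ by

$$
t=(i+\xi^{(1)})/\Lambda,\qquad x=\big((i'+\xi^{(2)})/\Lambda,\ \xi^{(3)},\dots,\xi^{(d)}\big).
$$

On this tile set $f=f_l(\xi)$ and $\mu=\mu_l(\xi)$, where $l\equiv i+i'\pmod\Lambda$. Since $\mu$ vanishes on tile boundaries, its Hölder constant is at most $2\Lambda c_0=1$. All tiles have equal probability, so the sample can again be simulated from the labelled experiment.

Each label occurs once in every row and every column of tiles. Hence $f_X(x)=\Lambda^{-1}\sum_l\int f_l(\xi)\,d\xi^{(1)}=:\bar f_X(\xi')$ does not depend on $i'$. By (c),

$$
M(t;\theta_0)=c_*\int\Lambda^{-1}\sum_l\mu_l(\xi)\,\bar f_X(\xi')\,d\xi'=\iota c_*\epsilon\,\delta_0(\xi^{(1)})\int\delta_1\bar f_X\,d\xi'.
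$$

The last integral is bounded away from zero.

In both cases the priors are supported on $\mathcal P_N$. The first satisfies $H_0$, and the second satisfies $\Delta\gtrsim\eta N^{-\kappa^{(k)}}$. If $N^{\kappa^{(k)}}\epsilon_N\to0$, it follows that $\liminf R_N(\epsilon_N)\ge1-C\eta$ for every small $\eta$. This proves (i) and (ii). $\square$

*Proof of Theorem 3.* The upper bound is Theorem 1(i). If $\kappa_\infty=1/2$, the lower bound follows by taking $f\equiv1$ and comparing $\mu=0$ with $\mu=\eta N^{-1/2}$.

Otherwise choose $k$ as above for $\kappa_\infty$. Apply Proposition B.1 with $d=1$, $\Lambda=k+1$, $c_0=1/(2\Lambda^L)$ and $\delta(\xi)=\sin(\pi\xi)$. Divide $[0,1]$ into $\Lambda^L$ equal tiles, indexed by $(l_1,\dots,l_L)\in\{1,\dots,\Lambda\}^L$. Let $X$ be uniform. On each tile, with local coordinate $\xi$, put

$$
f_{T|X}(t|x)=f_{l_x}(\xi),\qquad\mu(t,x)=\mu_{l_x}(\xi).
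$$

These laws belong to $\mathcal P_N$. A sample can be simulated by drawing $X$ and a tile uniformly, and then taking an unused observation with label $l_X$.

We have

$$
\Psi=\frac{c_*}{L^2}\sum_{x,x'}\int f_{T|X}(t|x')\,\mu(t,x)\,dt.
$$

The terms with $x=x'$ sum to $L^{-1}\mathbb E\,m\{Y;g(T;\theta_0)\}$. For $x\ne x'$, the pair $(l_x,l_{x'})$ runs uniformly over all pairs of labels as the tile varies. By (c),

$$
\Psi-L^{-1}\mathbb E\,m\{Y;g(T;\theta_0)\}=\iota\epsilon\,c_*\Big(1-\frac1L\Big)\int\delta\cdot\Lambda^{-1}\sum_lf_l\,d\xi.
$$

The right side is zero under one prior and at least a constant times $\eta N^{-\kappa^{(k)}}$ under the other. A sample mean estimates the expectation on the left with error $O_P(N^{-1/2})=o_P(N^{-\kappa^{(k)}})$. An estimator of $\Psi$ with uniform error $o_P(N^{-\kappa^{(k)}})$ would therefore distinguish the priors with vanishing error probabilities. For small $\eta$ this contradicts Proposition B.1. $\square$
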